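# Beyond the median centroid: the approximability of aggregating directed acyclic graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** Malmi, Tatti and Gionis extended the Kendall-tau distance to directed acyclic graphs (DAGs), using penalties $0\le q\le p\le 1$. For $p>0$ they proved a relaxed triangle inequality, and derived from it an approximation ratio for aggregating $M$ DAGs that is at least 2 and is unbounded as $p\to0$. We find the best constant in the inequality and improve the ratio for all fixed rational penalties with $p>0$. A linear-time algorithm has ratio $2-(2-q/p)/M$, and for $q>0$ there is a polynomial-time approximation scheme. For $q=0$ and each fixed $M\ge3$, a constant ratio below $2-2/M$ is achievable if and only if feedback arc set has a constant-factor approximation. By a recent preprint, this would imply **P** = **NP**. For transitively closed inputs we obtain ratio $1+1/\sqrt2$. Up to an additive $\varepsilon$, the ratios $1$, $2$ and $1+1/\sqrt2$ of these three cases also hold for clustering into a fixed number of clusters.

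**Keywords** Directed acyclic graphs · Aggregation · Clustering · Approximation algorithms · Feedback arc set

## 1 Introduction

Preferences collected through pairwise comparisons seldom form a complete ranking, and neither do the traces of information spreading in a network. Both are naturally described by *directed acyclic graphs* (DAGs) on a common vertex set. To summarize a collection of such graphs, one looks for a DAG that is close to all of them, or for a few DAGs that represent clusters.

Malmi et al. (2015) formalized these tasks through a distance $K^{(p,q)}$. A vertex pair costs 1 if the two graphs orient it in opposite ways, $p$ if only one graph orients it, and $q\le p$ if neither does. Their main result is that, for $p>0$, the triangle inequality holds up to the factor

$$c=\max\bigl(4p^2,\;q+\max(2p,1)\bigr)/(2p).$$

It follows that the best input graph is a $2c$-approximate centroid. For the penalties in their clustering experiments, this ratio lies between 2.5 and 2.96. We are not aware of a later improvement.

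In this paper we ask how far these guarantees can be pushed. We first show that the best constant in the inequality is $\max(1,1/(2p))$, and that the worst-case ratio of the best input graph is exactly $\max(2,1/(2p))$. Further progress therefore needs other algorithms. Table 1 lists what we obtain.

**Table 1** Ratios for aggregating $M\ge 2$ DAGs, for fixed rational $0\le q\le p\le1$ with $p>0$. All algorithms are deterministic and run in polynomial time. The earlier constant guarantee is $2c\ge2$ in every row

| Setting | Ratio | Remark |
|---|---|---|
| All $p,q$ | $2-(2-q/p)/M$ | Linear time (Proposition 3) |
| $q>0$ | $1+\varepsilon$ | Any fixed $\varepsilon>0$ (Proposition 4) |
| $q=0$ | $2-2/M$ | Optimal for each fixed $M$, unless feedback arc set has a constant-factor approximation (Proposition 5) |
| Transitively closed inputs, all $p,q$ | $1+1/\sqrt2<1.708$ | Any $M$ (Proposition 6) |

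The lower bound for $q=0$ comes from an exact correspondence. Fix $M\ge3$ and put $\gamma=1-2/M$. We prove that feedback arc set can be approximated within $\alpha$ if and only if $M$ DAGs can be aggregated within $\alpha(1+\gamma)/(\alpha+\gamma)$. Approximating feedback arc set within any constant is **NP**-hard under the Unique Games Conjecture (Guruswami et al. 2011), and a recent preprint removes the need for the conjecture (OpenAI 2026). Given this hardness and **P** ≠ **NP**, the approximation threshold for unrestricted $M$ is 1 when $q>0$ and 2 when $q=0$. We obtain the same thresholds for clustering with any fixed number of clusters.

Section 2 fixes notation, and Sect. 3 treats the triangle inequality. Aggregation and clustering are the subjects of Sects. 4 and 5. We review earlier work in Sect. 6 and conclude in Sect. 7.

## 2 Preliminaries and notation

The DAGs in an instance share a vertex set $V$ of size $n$. In a DAG, a pair $\{i,j\}$ is in one of three *states*: it carries the edge $(i,j)$, it carries the edge $(j,i)$, or it is *empty*. A DAG is *transitively closed* if it contains $(i,h)$ whenever it contains $(i,j)$ and $(j,h)$.

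**Definition 1** (Malmi et al. 2015) The distance $K(G,H)=K^{(p,q)}(G,H)$ is a sum of penalties over unordered vertex pairs. The penalty is 0 for two equal edges, 1 for two opposite edges, $p$ if the pair is empty in exactly one graph, and $q$ if it is empty in both.

Throughout, $p$ and $q$ are fixed rationals with $0\le q\le p\le1$ and $p>0$. We often use the fact that *two different states incur a penalty of at least $p$*.

In FEEDBACK ARC SET (FAS) we are given a directed graph and must delete as few edges as possible to make it acyclic. A *$\rho$-approximation* is a deterministic polynomial-time algorithm whose output costs at most $\rho$ times the optimum.

## 3 The sharp relaxed triangle inequality

We begin with the best constant in Proposition 1 of Malmi et al. (2015). It does not depend on $q$, and it is paid only once along a chain of any length.

**Proposition 1** *Let $c^*=\max(1,1/(2p))$. For all $t\ge1$ and all DAGs $G_0,\dots,G_t$,*

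$$K(G_0,G_t)\le c^*\sum_{m=1}^{t}K(G_{m-1},G_m).$$

*No smaller constant is valid, even for $t=2$.*

*Proof* It is enough to consider one pair. If $G_0$ and $G_t$ carry the same edge, the left side is 0. If the pair is empty in both, the left side is $q$, and the first step costs at least $q$. If it is empty in exactly one, the left side is $p$, and some step changes the state. Finally, let $G_0$ and $G_t$ carry opposite edges. Then either some step reverses the edge, or at least two steps change the state. The sum is thus at least $\min(1,2p)=1/c^*$.

For sharpness, let $n=2$ and let $G_0$ and $G_2$ carry opposite edges. Choosing $G_1=G_0$ shows that the constant is at least 1. Choosing $G_1$ empty shows that it is at least $1/(2p)$. □

Since $c=\max(2p,\,c^*+q/(2p))$, we have $c^*<c$ whenever $q>0$ or $p>1/2$. In particular, the ordinary triangle inequality holds exactly when $p\ge1/2$.

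## 4 DAG aggregation

We first restate aggregation as an ordering problem. We then study centroids derived from a single input, the cases $q>0$ and $q=0$, and finally transitively closed inputs.

### 4.1 Problem definition

**Problem 1** (*DAG Aggregation*) Given DAGs $G_1,\dots,G_M$, with $M\ge2$ and repetitions allowed, find a DAG $C$ that minimizes

$$f(C)=\frac1M\sum_{m=1}^M K(G_m,C).$$

Let $a_{ij}$ be the fraction of inputs that contain $(i,j)$, and let $z_{ij}=1-a_{ij}-a_{ji}$. The contribution of $\{i,j\}$ to $f(C)$ is

$$w(i,j)=a_{ji}+pz_{ij}\qquad\text{or}\qquad b(i,j)=p(1-z_{ij})+qz_{ij},$$

when $C$ contains $(i,j)$ or leaves the pair empty, respectively. Note that

$$w(i,j)\ge p(1-a_{ij}),\qquad q\le b(i,j)\le p. \tag{1}$$

Once $i$ is required to precede $j$, the least possible contribution is

$$u(i,j)=\min\bigl(w(i,j),b(i,j)\bigr).$$

Define

$$\lambda_{ij}=\min\bigl(u(i,j),u(j,i)\bigr),\qquad L=\sum_{\{i,j\}}\lambda_{ij},\qquad r(i,j)=u(j,i)-u(i,j).$$

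Let $P$ be the set of edges $(i,j)$ whose *regret* $r(i,j)$ is positive. It contains no two opposite edges. For $(i,j)\in P$ we have $u(i,j)<u(j,i)\le b(i,j)$, and hence

$$\lambda_{ij}=w(i,j),\qquad \lambda_{ij}+r(i,j)\le p. \tag{2}$$

For a total order $\pi$ of $V$, let $R(\pi)$ be the total regret of the edges of $P$ that point backward in $\pi$. Then $R^*=\min_\pi R(\pi)$ is the least weight of a feedback arc set of $(V,P,r)$. Let $C_\pi$ be the DAG of all edges $(i,j)$ that point forward in $\pi$ and satisfy $w(i,j)<b(i,j)$.

The next lemma adapts the regret formulation of Malmi et al. (2015). Our regret also accounts for pairs on which both orientations are cheaper than the empty state.

**Lemma 1** *For every order $\pi$ we have $f(C_\pi)=\sum_{i\text{ before }j}u(i,j)=L+R(\pi)$. The optimal cost is $L+R^*$.*

*Proof* The identities hold pair by pair, by definition. If $C$ is a DAG with topological order $\pi$, then each pair with $i$ before $j$ contributes $w(i,j)$ or $b(i,j)$ to $f(C)$. Thus $f(C)\ge f(C_\pi)$. □

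### 4.2 The median centroid and its pruning

The algorithm MEDIAN of Malmi et al. (2015) returns an input graph of least cost. A direct analysis gives its exact ratio.

**Proposition 2** *The supremum of the approximation ratio of* MEDIAN *over all instances is $\max(2,1/(2p))$.*

*Proof* Fix a pair and write $a=a_{ij}$, $a'=a_{ji}$ and $z=z_{ij}$. Its contribution to the average of $f(G_1),\dots,f(G_M)$ is

$$t=2aa'+2p(1-z)z+qz^2.$$

We have $t\le2a'+2pz=2w(i,j)$, and symmetrically $t\le2w(j,i)$. Since $2aa'\le(1-z)^2/2$, we also have

$$t\le p(1-z)\Bigl(\frac{1-z}{2p}+2z\Bigr)+qz^2\le\max\Bigl(2,\frac1{2p}\Bigr)\,b(i,j).$$

Summing over pairs shows that some input costs at most $\max(2,1/(2p))\,L$.

For the lower bound, take two opposite edges on two vertices as the inputs. Each costs $1/2$, while the empty graph costs $p$. Next, take a total order with at least $M$ edges, and obtain $G_m$ by deleting its $m$th edge. Each input costs $(2p(M-1)+q)/M$, while the total order costs $p$. The quotient tends to 2. □

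The loss for small $p$ is caused by edges that are more expensive than the empty state. Deleting them cannot create a cycle, which suggests the following method.

**Algorithm 1** (PRUNE)

1. Compute $w(e)$ and $b(e)$ for each edge $e$ that occurs in an input.
2. For each $m$, let $G'_m$ consist of the edges $e$ of $G_m$ with $w(e)<b(e)$.
3. Return the graph $G'_m$ with the largest value of $\sum_{e\in G'_m}(b(e)-w(e))$.

For the rest of this section, let

$$\gamma=1-\frac{2-q/p}{M}\in[0,1).$$

**Proposition 3** PRUNE *runs in linear time and returns a DAG of cost at most $(1+\gamma)L$. Its ratio is therefore at most $2-(2-q/p)/M$.*

*Proof* Edge frequencies can be counted by radix sorting, so the number of operations is linear in $n+M+\sum_m|E(G_m)|$. Since $f(C)=\sum_{\{i,j\}}b(i,j)-\sum_{e\in C}(b(e)-w(e))$, the algorithm returns a cheapest $G'_m$.

With $a,a',z$ as above, a pair contributes

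$$t=a\,u(i,j)+a'u(j,i)+z\,b(i,j)$$

to the average cost of the graphs $G'_m$. Write $\lambda=\lambda_{ij}$ and $b=b(i,j)$. We show that $t\le(1+\gamma)\lambda$. If $\lambda=b$, then $t=\lambda$. Otherwise we may assume by symmetry that $\lambda=u(i,j)=w(i,j)$.

Suppose that $z>0$, so that $z\ge1/M$. By (1) and $a\le1-z$,

$$t\le a\lambda+(1-a)b\le\lambda\,(a+b/p)\le\lambda\bigl(2-z(2-q/p)\bigr)\le(1+\gamma)\lambda.$$

Suppose that $z=0$. Then $\lambda=a'$ and $u(j,i)\le a$, so $t\le2aa'$. If $a'=0$, then $t=0$. Otherwise $a\le1-1/M$, and $t\le(2-2/M)\lambda\le(1+\gamma)\lambda$. □

### 4.3 An approximation scheme for $q>0$

Malmi et al. (2015) suggest that tournament algorithms may help when the inputs are dense. For $q>0$, no density assumption is needed. The graph $(V,P)$ may be sparse, but the weights $u$ always form a weighted tournament, to which the following result applies.

**Theorem A** (Kenyon-Mathieu and Schudy 2007, in its derandomized form) *Fix $\beta\in(0,1]$ and $\varepsilon>0$. For nonnegative weights with $\beta\le x_{ij}+x_{ji}\le1$ for all $i\ne j$, there is a $(1+\varepsilon)$-approximation for finding a total order that minimizes $\sum_{i\text{ before }j}x_{ji}$.*

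**Proposition 4** *If $q>0$, then* DAG AGGREGATION *has a $(1+\varepsilon)$-approximation for every fixed $\varepsilon>0$.*

*Proof* We claim that $q\le u(i,j)+u(j,i)\le2p$ for every pair. The upper bound follows from (1). So does the lower bound if either term equals $b(i,j)$. Otherwise the sum is

$$w(i,j)+w(j,i)=1-z_{ij}+2pz_{ij}\ge\min(1,2p)\ge q.$$

Apply Theorem A with $x_{ji}=u(i,j)/(2p)$ and $\beta=q/(2p)$, and let $\pi$ be the resulting order. By Lemma 1, $C_\pi$ is a $(1+\varepsilon)$-approximate centroid. □

The running time cannot be polynomial in $1/\varepsilon$ as well, unless **P** = **NP**. Indeed, let $d$ be a common denominator of $p$ and $q$. All costs are multiples of $1/(Md)$ and are at most $n^2$, so such a scheme would find an optimal centroid. That is **NP**-hard (Malmi et al. 2015, Proposition 2).

### 4.4 Equivalence with feedback arc set for $q=0$

For $q=0$ we have $K(G,G)=0$, and the case $p=1/2$ is half the symmetric difference of the edge sets. Here $\gamma=1-2/M$, so PRUNE is exact for two inputs. For more inputs, the achievable ratios are determined by those of FAS.

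The main idea is to encode in the input DAGs both a FAS instance and a solution that we already know. A centroid that beats the factor $1+\gamma$ then reveals a smaller solution, unless the known one is within a constant factor of the optimum.

**Proposition 5** *Let $q=0$, fix $M\ge3$, and let $\alpha\ge1$ be a constant. Then* FAS *has an $\alpha$-approximation if and only if* DAG AGGREGATION *with $M$ inputs has a $\rho$-approximation, where*

$$\rho=\frac{\alpha(1+\gamma)}{\alpha+\gamma},\qquad\gamma=1-\frac2M.$$

*Proof* Assume first that FAS has an $\alpha$-approximation. Each regret in $P$ has the form $h/(Md)$ for an integer $1\le h\le Md$. Replace the corresponding edge by $h$ internally disjoint paths of length two. The new graph has a feedback arc set of size $MdR^*$. Conversely, given any feedback arc set $X$ of the new graph, the edges of $P$ all of whose paths meet $X$ form a feedback arc set of regret at most $|X|/(Md)$. By Lemma 1, we can thus find a centroid of cost at most $L+\alpha R^*$.

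Return the better of this centroid and the output of PRUNE. With $\theta=(\alpha-1)/(\alpha+\gamma)\in[0,1)$, the cost is at most

$$\theta(1+\gamma)L+(1-\theta)(L+\alpha R^*)=\rho\,(L+R^*).$$

This proves one direction.

Assume now that aggregation has a $\rho$-approximation. Let $D$ be a directed graph, without loops, whose smallest feedback arc set has size $\tau$. Let $F$ be any feedback arc set of $D$.

Construct $D_F$ by replacing each edge $e=(i,j)$ of $D$ with a *bundle* of directed paths from $i$ to $j$. Every path has $M$ edges and its own new inner vertices. The bundle has $M$ paths if $e\in F$, and $M-2$ paths otherwise. Call the edges in the bundles of $F$ *marked*. There are $M^2|F|$ of them.

For $m=1,\dots,M$, obtain $G_m$ from $D_F$ by deleting the $m$th edge of every marked path. A cycle of $D_F$ traverses whole paths and corresponds to a cycle of $D$. It therefore traverses a marked path, so every $G_m$ is a DAG. Note also that $D_F$ contains no two opposite edges.

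Let $C$ be any DAG on the vertices of $D_F$. Let $X_1$ and $X_0$ be the sets of marked and unmarked edges of $D_F$ that are missing from $C$. A marked edge occurs in $M-1$ inputs. Its pair has total penalty $p$ if the edge is in $C$, and at least $(M-1)p$ otherwise. An unmarked edge occurs in all inputs. Its pair has total penalty 0 if the edge is in $C$, and at least $Mp$ otherwise. Hence

$$\sum_mK(G_m,C)\ge p\bigl(M^2|F|+(M-2)|X_1|+M|X_0|\bigr). \tag{3}$$

Because $q=0$, equality holds when $C$ is a subgraph of $D_F$.

Let $F'$ be the set of edges of $D$ whose bundle has no path entirely contained in $C$. Since $C$ is acyclic, $F'$ is a feedback arc set of $D$. Each edge of $F'$ accounts for at least $M$ members of $X_1$ or at least $M-2$ members of $X_0$. In both cases it adds at least $M(M-2)=\gamma M^2$ inside the parentheses of (3). Therefore

$$\sum_mK(G_m,C)\ge pM^2\bigl(|F|+\gamma|F'|\bigr).$$

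On the other hand, take a smallest feedback arc set of $D$, and delete from $D_F$ one edge of each path in its bundles. The result is a DAG, and by the equality case of (3) its total penalty is $pM^2(|F|+\gamma\tau)$. So if $C$ is the output of the $\rho$-approximation, then

$$|F|+\gamma|F'|\le\rho\bigl(|F|+\gamma\tau\bigr). \tag{4}$$

Start with $F=E(D)$, and replace $F$ by $F'$ for as long as $|F'|<|F|$. There are at most $|E(D)|+1$ rounds. Each round builds its instance from the original graph $D$, so the total time is polynomial. In the last round $|F'|\ge|F|$, and (4) gives

$$(1+\gamma-\rho)\,|F|\le\rho\gamma\tau.$$

Since $1+\gamma-\rho=\rho\gamma/\alpha>0$, we conclude that $|F|\le\alpha\tau$. □

As $\alpha$ ranges over $[1,\infty)$, the value $\rho$ ranges over $[1,2-2/M)$. This gives the following.

**Corollary 1** *Let $q=0$, and assume that* FAS *has no constant-factor approximation. For each fixed $M\ge3$, no constant ratio below the ratio $2-2/M$ of* PRUNE *is achievable. When $M$ is part of the input, no constant ratio below 2 is achievable.*

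The assumption follows from **P** ≠ **NP** together with the Unique Games Conjecture (Guruswami et al. 2011). A preprint of OpenAI (2026) states that minimum directed feedback *vertex* set in unweighted graphs is **NP**-hard to approximate within any constant. With that result, **P** ≠ **NP** alone suffices, by the following standard reduction. Replace each vertex $v$ by an edge $(v^-,v^+)$, and each edge $(i,j)$ by $(i^+,j^-)$. In a feedback arc set of the new graph, $(i^+,j^-)$ can always be exchanged for $(j^-,j^+)$, so approximation ratios are preserved. None of our proofs depends on the preprint. It serves only to support the assumption on FAS.

### 4.5 Transitively closed inputs

The hard instances above consist of long paths, whereas preferences are often transitive. For such inputs the factor 2 can be beaten for all $M$, even when $q=0$. As in Problem 1, the centroid may be any DAG.

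We follow the strategy that Ailon et al. (2008) used for total orders: take the better of an input order and an order found by pivoting, and compare them on triples. The deterministic choice of pivots is that of van Zuylen and Williamson (2009). In our setting $(V,P)$ need not be a tournament, so a pivot creates three parts, and two-edge paths must be paid for along with triangles.

**Proposition 6** *If all inputs are transitively closed, then* DAG AGGREGATION *has a $(1+1/\sqrt2)$-approximation.*

*Proof* Define the *slack* of a pair by $\sigma_{ij}=\lambda_{ij}-(1-a_{ij})\,r(i,j)$ if it carries the edge $(i,j)\in P$, and by $\sigma_{ij}=\lambda_{ij}$ if it carries no edge of $P$. Let $S$ be the sum of all slacks. For $(i,j)\in P$, put $x=\lambda_{ij}/p$ and $y=r(i,j)/p$. By (1) and (2),

$$1-a_{ij}\le x,\qquad x+y\le1,\qquad\sigma_{ij}/p\ge x-xy\ge x^2. \tag{5}$$

In particular, all slacks are nonnegative.

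Choose a topological order $\pi_m$ of each input. An edge of $P$ can point backward in $\pi_m$ only if it is missing from $G_m$. Averaging over $m$ gives

$$\min_mR(\pi_m)\le\sum_{(i,j)\in P}(1-a_{ij})\,r(i,j)=L-S. \tag{6}$$

Put $\kappa=1+\sqrt2$. We next construct an order $\pi$ with $R(\pi)\le\kappa S$. Given a nonempty set $U\subseteq V$ and a pivot $v\in U$, split $U\setminus\{v\}$ into the in-neighbors $A$ of $v$ in $P$, the out-neighbors $B$, and the remaining vertices $N$. Arrange them as $A,v,N,B$. No edge of $P$ between $v$ and the rest of $U$ points backward. Let $R_v$ be the total regret of the backward edges between different parts among $A,N,B$. Let $S_v$ be the total slack of all pairs between different parts. We claim that

$$\sum_{v\in U}R_v\le\kappa\sum_{v\in U}S_v. \tag{7}$$

Group the terms by the triple formed by the pivot and the pair. If $(i,j)$ is counted in $R_v$, then either $(v,i)\in P$ and $(v,j)\notin P$, or $(j,v)\in P$ and $(i,v)\notin P$. So a triple contributes to the left side only if it induces in $P$ a directed two-edge path or a directed triangle. In such a triple, each of the three pivots puts the other two vertices in different parts. Hence all three slacks appear on the right, and each regret appears at most once on the left. It remains to show that the total regret of the triple is at most $\kappa$ times its total slack.

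*Case 1: a path $(i,j),(j,h)$.* Let $x_1,y_1$ and $x_2,y_2$ belong to its two edges, and put $t=2-x_1-x_2\ge y_1+y_2$. The pair $\{i,h\}$ carries no edge of $P$, so its slack equals $u(h,i)$. Both $w(h,i)$ and $b(h,i)$ are at least $pa_{ih}$. By transitivity and (5),

$$a_{ih}\ge a_{ij}+a_{jh}-1\ge1-x_1-x_2=t-1.$$

The total slack divided by $p$ is therefore at least

$$x_1^2+x_2^2+t-1\ \ge\ \frac{(2-t)^2}{2}+t-1\ =\ \frac{t^2}{2}-t+1\ \ge\ (\sqrt2-1)\,t\ \ge\ \frac{y_1+y_2}{\kappa}.$$

*Case 2: a triangle.* Let $X$ and $Y$ be the sums of $x$ and $y$ over its three edges. A transitively closed DAG either contains at most one of these edges, or contains two of them and the reverse of the third. In the first case its penalty against the triangle is at least $2p$, and in the second it is 1. By (2), $pX\ge\min(1,2p)$.

In both cases, the number of triangle edges that the input contains exceeds the number that it reverses by at most one. Since $r(i,j)\le w(j,i)-w(i,j)=a_{ij}-a_{ji}$ on $P$, we get $pY\le1$.

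If $p\ge1/2$, these bounds give $Y\le X$. If $p<1/2$, then $X\ge2$ and $Y\le3-X$, so again $Y\le X$. On each edge, $xy\le(x+y)^2/4\le(x+y)/4$. By (5), the total slack divided by $p$ is at least

$$X-\frac{X+Y}{4}\ge\frac Y2\ge\frac Y\kappa.$$

This proves (7). Some pivot thus has $R_v\le\kappa S_v$, and we find one by trying all of them. Starting from $U=V$, we use such a pivot and order $A$, $N$ and $B$ recursively. Each pair is separated at most once, so the resulting order satisfies $R(\pi)\le\kappa S$.

By (6), the best of $\pi,\pi_1,\dots,\pi_M$ has regret at most

$$\min(L-S,\kappa S)\le\frac{\kappa}{1+\kappa}L=\frac L{\sqrt2}.$$

Lemma 1 completes the proof. □

## 5 Clustering DAGs

Malmi et al. (2015) approach the following problem with a $k$-means type heuristic.

**Problem 2** (*DAG Clustering*) Partition the input DAGs into at most $k$ clusters, and choose a DAG centroid for each, so that the total distance from the inputs to their centroids is least.

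We show that for fixed $k$, our aggregation ratios carry over with an arbitrarily small loss. The method is the familiar one of computing centroids from small samples (Inaba et al. 1994; Ackermann et al. 2010). Carmel and Krauthgamer (2025, 2026) give sampling bounds of the required kind for metrics that embed in $\ell_1$. As $K$ need not be a metric, we give a direct proof.

**Lemma 2** *Let $1\le\rho\le2$, $0<\varepsilon\le1$ and $s=\lceil50/(\varepsilon p)^2\rceil$. Let $f$ be the average distance to a nonempty collection of DAGs, and let $C^*$ minimize $f$. Draw $s$ members of the collection uniformly and independently, and let $\hat C$ be a $\rho$-approximate centroid of the sample. Then $\mathbb E f(\hat C)\le(\rho+\varepsilon)f(C^*)$.*

*Proof* Let $\hat f$ be the average distance to the sample. For a pair $e$, consider the two states that differ from its state in $C^*$. Let $\mu_1,\mu_2$ be their frequencies in the collection, and $\hat\mu_1,\hat\mu_2$ their frequencies in the sample. Put $\delta_e=|\hat\mu_1-\mu_1|+|\hat\mu_2-\mu_2|$.

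Penalties lie in $[0,1]$. So for every centroid, the contributions of $e$ to $f$ and to $\hat f$ differ by at most $\delta_e$. Moreover, $\mathbb E\delta_e^2\le2(\mu_1+\mu_2)/s$, and $e$ contributes at least $p(\mu_1+\mu_2)$ to $f(C^*)$. Thus

$$\mathbb E\sum_e\delta_e^2\le\frac{2f(C^*)}{ps}.$$

Let $\Delta$ be the set of pairs on which $\hat C$ and $C^*$ differ. On such a pair every input differs from at least one of the two, so $p|\Delta|\le f(\hat C)+f(C^*)$. Put $\eta=\varepsilon/5$. Using $2\delta_e\le\eta p+\delta_e^2/(\eta p)$, we obtain

$$\begin{aligned}f(\hat C)-f(C^*)&\le\hat f(\hat C)-\hat f(C^*)+2\sum_{e\in\Delta}\delta_e\\&\le(\rho-1)\hat f(C^*)+\eta\bigl(f(\hat C)+f(C^*)\bigr)+\frac1{\eta p}\sum_e\delta_e^2.\end{aligned}$$

We have $\mathbb E\hat f(C^*)=f(C^*)$ and $s\ge2/(\eta p)^2$. Taking expectations gives $(1-\eta)\,\mathbb Ef(\hat C)\le(\rho+2\eta)f(C^*)$. Finally, $(\rho+2\eta)/(1-\eta)\le\rho+5\eta$, because $\rho\le2$ and $\eta\le1/5$. □

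**Proposition 7** *Fix $k\ge1$ and $0<\varepsilon\le1$.* DAG CLUSTERING *has a $(2+\varepsilon)$-approximation. It has a $(1+\varepsilon)$-approximation if $q>0$, and a $(1+1/\sqrt2+\varepsilon)$-approximation if the inputs are transitively closed. If $q=0$ and* FAS *has no constant-factor approximation, then no constant ratio below 2 is achievable for general inputs.*

*Proof* Take the aggregation algorithm of Proposition 3, 4 or 6, with $\rho=2$, $1+\varepsilon/2$ or $1+1/\sqrt2$, respectively. Let $s$ be the sample size of Lemma 2 for accuracy $\varepsilon/2$. Run the algorithm on each of the $M^s$ sequences of $s$ inputs, and call the outputs *candidates*. By Lemma 2, every cluster of an optimal solution has a candidate whose cost is at most $\rho+\varepsilon/2$ times that of its optimal centroid. Try all $k$-tuples of candidates, assign each input to its nearest one, and keep the best result. There are at most $M^{ks}$ tuples.

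For the lower bound, let $q=0$, and suppose that clustering has a $\rho$-approximation with $\rho<2$. Given an aggregation instance, add $k-1$ dummy inputs. Each consists of $T=Mn^2$ disjoint edges on its own new vertices. Giving each dummy its own cluster shows that the optimal clustering cost is at most the optimal total aggregation cost. The empty centroid shows that the latter is less than $pT/2$. Hence the algorithm returns a clustering of cost less than $pT$.

A cluster that contains a dummy and any other input costs at least $pT$. So the dummies are alone in their clusters, and the original inputs share the remaining one. Its centroid, restricted to $V$, is a $\rho$-approximate solution of the aggregation instance. This contradicts Corollary 1. □

## 6 Related work

The closest work is that of Malmi et al. (2015), from which we take the distance, both problems, and the use of regrets. Besides the ratio $2c$, they obtain ratio $O(\log n\log\log n)$ from the FAS algorithm of Even et al. (1995). Their **NP**-hardness proof assumes $q>0$ and concerns exact solutions. For $q=0$, the distance is a rescaling of the generalized structural Hamming distance with which Wang and Peng (2014) aggregate Bayesian networks. Exact medians of relations under the symmetric difference were studied by Wakabayashi (1992) and Hudry (2008).

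Aggregating total orders is **NP**-hard for four inputs (Dwork et al. 2001), and even for three (Peters 2026). Dwork et al. already subdivide edges to realize a directed graph with few inputs. Proposition 5 combines subdivision with the encoding and repeated improvement of a known solution. Proposition 4 is a reduction to the scheme of Kenyon-Mathieu and Schudy (2007), which Mathieu and Mauras (2020) also use as a subroutine, for top-lists. Ailon (2010) gives a $3/2$-approximation for rankings with ties, under an objective in which the output is a total order and ties cost nothing.

In any metric space the best input is a $(2-2/M)$-approximate median (see, e.g., Gusfield 1993). This known fact gives the ratio of Proposition 3 when $q=0$ and $p\ge1/2$. The factor 2 has been beaten for other metrics on rankings, notably the Ulam metric (Chakraborty et al. 2021; Carmel et al. 2026). Proposition 5 shows that the same cannot be done for DAGs under the symmetric difference without approximating FAS within a constant.

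## 7 Conclusions

We found the best constant in the relaxed triangle inequality for $K^{(p,q)}$ and the exact worst-case ratio of the median centroid. For $q>0$, aggregation and clustering with a fixed number of clusters admit approximation schemes. For $q=0$, a linear-time pruning algorithm has the best possible aggregation ratio for every fixed number of inputs, unless FAS has a constant-factor approximation.

Several questions remain. We do not know the best ratio for transitively closed inputs when $q=0$, nor the best clustering ratio when $k$ is part of the input. The approximation schemes also have large running times, and we have not evaluated any of the algorithms experimentally.
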